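# Optimal Value of Information at a Constant Factor in Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing observations that leave little uncertainty about a graphical model is a covering problem, and submodularity solves it only up to a logarithmic factor in cost. We show that this factor disappears when the observations are noisy. Suppose the sensors are conditionally independent and their log-likelihood ratios are at most $\lambda$. Then an efficient randomized algorithm collects the *entire* information gain of the best selection, up to any additive $\varepsilon$, using $1+O(\lambda)$ times its budget plus one sensor. The factor depends neither on the model nor on $\varepsilon$. We also prove a converse, which classifies all finite noise channels: if some reading can rule out an input with certainty, then no constant factor suffices, and the greedy trade-off between cost and information is **NP**-hard to improve. For binary symmetric noise, our factor is optimal to first order for weak sensors, and within $1/\ln 2+o(1)$ times optimal for accurate ones.

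## 1 Introduction

An engineer who places temperature sensors in a building pays for observations in order to be left with little uncertainty. Finding the best placement is intractable. How much more must she pay, if she plans efficiently, to become as certain as the best placement would have made her?

Krause and Guestrin [14] proved that the information gain of conditionally independent sensors is submodular. Greedy selection therefore obtains a fraction $1-1/e$ of the optimal gain $OPT$, and they showed that a larger fraction is **NP**-hard to obtain. A fraction of the gain says little about the uncertainty that remains. If the best sensors reduce 1000 bits to 5, the guarantee allows 370 bits to survive. With $\beta$ times as many sensors, the greedy algorithm obtains a fraction $1-e^{-\beta}$ [15, 19], so coming within $\varepsilon$ of $OPT$ costs a factor $\ln(OPT/\varepsilon)$. The reduction in [14], together with the hardness of set cover [6, 7], shows that a logarithmic factor is necessary in general.

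That reduction, however, uses sensors that never err. For noisy sensors, better guarantees are known under additional structure. Linear Gaussian models have convex relaxations [11, 17], as do objectives that are sums of concave functions of counts [2]. Bounds based on curvature [18] do not help in general, since many readings of a single bit have curvature close to 1 at every noise level. In the analysis of sequential selection in [5], noise weakens the guarantee.

In this paper, we determine when the logarithmic factor is real. Let $\lambda$ be the largest log-likelihood ratio that one reading can produce.

- If $\lambda$ is finite, $1+O(\lambda)$ times the budget suffices to obtain $OPT-\varepsilon$, in every model with efficient inference. To our knowledge, this is the first constant-factor approximation for the cost of reaching a given uncertainty under a general prior. For binary sensors with a 20% error rate, 27% more sensors are enough.
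- For every channel with $\lambda=\infty$, such as an erasure channel or a test without false positives, the curve $1-e^{-\beta}$ is optimal for all $\beta$.
- The linear dependence on $\lambda$ is necessary for large $\lambda$. For weak binary symmetric sensors of capacity $C$, the optimal factor is $1+C+O(C^2)$.

Our algorithm relies on concavity. Mutual information under Gaussian noise is concave in the signal-to-noise ratios, whatever the prior [16]. The analogous statement fails for other channels, even very noisy ones [12]. We therefore compare each sensor, from above and from below, with a fictitious Gaussian sensor in the "more capable" order of Körner and Marton [13], using bounds of Haussler and Opper [10]. Sensors of large fractional weight are handled by conditioning, as in the knapsack-cover inequalities of Carr *et al.* [4]. Our hardness proofs start from Feige's construction [7], in the form used by Barman *et al.* [2], and add a tensor encoding that survives the noise.

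## 2 The value of information problem

Let $U$ be the joint value of the hidden variables of a discrete graphical model. There are $n$ sensors. Sensor $i$ has an *input* $X_i$, which is a function of $U$, for example the joint value of its parents. Its reading $S_i$ is drawn from a finite channel $W_i(\cdot\mid X_i)$, given as a table. The readings are independent given $U$, and each sensor can be selected once.

Sensor $i$ has a positive integer cost $c_i$, and $c(\mathcal A)=\sum_{i\in\mathcal A}c_i$. We measure information in nats and write

$$F(\mathcal A)=I(U;S_{\mathcal A})=H(U)-H(U\mid S_{\mathcal A}),\qquad OPT(L)=\max_{c(\mathcal A)\le L}F(\mathcal A).$$

Given an integer budget $L$, we discard the sensors that cost more than $L$, and let $c_{\max}$ be the largest remaining cost. Our goal is a cheap set with $F(\mathcal A)\ge OPT(L)-\varepsilon$. Such a set leaves at most $\varepsilon$ more entropy than the best set of cost $L$.

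The function $F$ is non-decreasing and submodular [14]. For $q\in[0,1]^n$, let $\hat F(q)$ be the expected gain of a set that contains each $i$ independently with probability $q_i$. By submodularity, $\hat F$ is concave along nonnegative directions, and convex along directions that raise one coordinate and lower another [3].

We measure the noise of a channel by

$$\lambda(W)=\max_{a,b,y}\ \ln\frac{W(y\mid a)}{W(y\mid b)},$$

ignoring outputs $y$ that never occur. This is finite exactly when no reading rules out an input. In particular, it is finite for any table estimated with pseudo-counts. We place no positivity condition on the prior of $U$.

By *efficient inference* we mean that we can sample $U$, and can compute the posterior marginals of the $X_i$ after multiplying the prior by likelihood factors on individual inputs. The junction tree algorithm does both in models of bounded treewidth. We count real arithmetic and the generation of a Gaussian variable as single steps.

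Noise alone does not rescue the greedy rule, which selects the sensor of largest gain per unit cost.

**Example 1.** *Let $U\in\{0,\dots,d\}$, with $\Pr[U=j]=4^{-j}e^{-r}$ for $j\ge1$. There are many sensors of each of $d+1$ types. Type $j\ge1$ costs 1 and tests whether $U=j$. Type 0 costs 2 and tests whether $U\ne0$. Every test errs with a fixed probability $p\in(0,\frac12)$. As $r\to\infty$, there is a budget $L$ whose best selection leaves a fraction $o(1)$ of the entropy, while the greedy rule with budget $dL/3$ leaves a fraction at least $4^{-d}/2$.* □

All proofs are in the Appendix.

## 3 Concavity and value of information

In this section, we bound the information gain by concave functions. We first treat one sensor, and then the whole model.

### 3.1 Gaussian proxies

Let $\xi$ denote a standard Gaussian vector, and write $\operatorname{Var}V=\mathbb E\|V-\mathbb EV\|^2$.

**Definition 2.** *Let $\kappa\ge1$. A map $v$ from the inputs of $W$ to a Euclidean space is a* $\kappa$-proxy *for $W$ if, for every distribution of the input $X$, the reading $S$ satisfies*

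$$I(X;S)\le I(X;v(X)+\xi)\qquad\text{and}\qquad \tfrac12\operatorname{Var}v(X)\le\kappa\, I(X;S).$$

The first inequality says that the Gaussian sensor is at least as informative as the real one. The second implies that a fraction $x\le1/\kappa$ of its signal power is worth no more than reading the real sensor with probability $\kappa x$.

**Proposition 3.** *Let $\lambda(W)\le\lambda<\infty$. Then a multiple of the map $a\mapsto\big(\sqrt{W(y\mid a)}\big)_y$ is a $\kappa$-proxy $v$ for $W$, with $\frac12\|v(a)\|^2\le8+4\lambda$ and*

$$\kappa=\begin{cases}1+3\lambda,&\text{for }\lambda\le1,\\ 8+4\lambda,&\text{otherwise.}\end{cases}\qquad\square$$

For the binary symmetric channel with error rate $p\in(0,\frac12)$, we can do better. Let $h$ be the binary entropy, let $C=\ln2-h(p)$ be the capacity, and let $\beta_p=\ln(\ln2/h(p))$.

**Proposition 4.** *The binary symmetric channel has a $\kappa$-proxy with $\kappa\le\beta_p/C$. If $C<\frac12$, then also*

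$$\kappa\le\frac{-\ln(1-2C)}{2C}=1+C+O(C^2).\qquad\square$$

For error rates of 30%, 20%, 10% and 1%, this gives $\kappa\le1.10$, $1.27$, $1.82$ and $3.95$.

### 3.2 Concave bounds on the information gain

Suppose that each sensor $i$ has a $\kappa$-proxy $v_i$. For weights $x\in[0,1]^n$, define fictitious readings $Z_i=\sqrt{x_i}\,v_i(X_i)+\xi_i$ with independent noise. For a set $\mathcal B$ of sensors, let

$$\Phi_{\mathcal B}(x)=I\big(U;\,S_{\mathcal B},\,(Z_i)_{i\notin\mathcal B}\big).$$

**Proposition 5.** *For every $\mathcal B$:*

1. *$\Phi_{\mathcal B}$ is concave. Its partial derivative in $x_i$ is zero for $i\in\mathcal B$, and otherwise equals $\frac12\mathbb E\operatorname{Var}\big(v_i(X_i)\mid S_{\mathcal B},(Z_j)_{j\notin\mathcal B}\big)$.*
2. *$\Phi_{\mathcal B}(\mathbf 1_{\mathcal A})\ge F(\mathcal A)$ for every set $\mathcal A$.*
3. *$\Phi_{\mathcal B}(x)\le\hat F(q)$ whenever $q_i=1$ on $\mathcal B$ and $\kappa x_i\le q_i\le1$ elsewhere.* □

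The set $\mathcal B$ is needed because a sensor with $\kappa x_i>1$ cannot be read with probability $\kappa x_i$. We select such sensors outright and condition on their true readings.

## 4 Approximation algorithms

### 4.1 The budgeted case

Let $\mathcal P=\{x\in[0,1]^n:\sum_ic_ix_i\le L\}$. Each $x\in\mathcal P$ determines a set $\mathcal B=\{i:\kappa x_i\ge1\}$ and probabilities $q_i=\min(1,\kappa x_i)$. If $\mathcal A^*$ is optimal, the three parts of Proposition 5 give

$$OPT(L)-\hat F(q)\ \le\ \Phi_{\mathcal B}(\mathbf 1_{\mathcal A^*})-\Phi_{\mathcal B}(x)\ \le\ \langle\nabla\Phi_{\mathcal B}(x),\,\mathbf 1_{\mathcal A^*}-x\rangle.\tag{4.1}$$

So either $q$ is already as informative as $\mathcal A^*$, or the gradient points toward $\mathcal A^*$. The function $\Phi_{\mathcal B}$ changes as $x$ moves, but online gradient ascent [21] tolerates this.

> **Input:** graphical model, $\kappa$-proxies $v_i$, budget $L$, $\beta\in(0,\kappa]$, $\varepsilon,\delta\in(0,1)$
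> **Output:** selection $\mathcal A$
>
> 1. Set $x:=0$, $G:=\frac12\max_{i,a}\|v_i(a)\|^2$ and $N:=\lceil32(nG/\varepsilon)^2\ln(2/\delta)\rceil$.
> 2. For $t:=1$ to $N$:
>    - Set $\mathcal B:=\{i:\kappa x_i\ge1\}$ and $q^t_i:=\min(1,\kappa x_i)$.
>    - Sample $U$, then $S_i$ for $i\in\mathcal B$ and $Z_i$ for $i\notin\mathcal B$.
>    - For $i\notin\mathcal B$, let $g_i$ be half the posterior variance of $v_i(X_i)$ given these readings. For $i\in\mathcal B$, let $g_i:=0$.
>    - Replace $x$ by the Euclidean projection of $x+g/(G\sqrt N)$ onto $\mathcal P$.
> 3. Among the vectors $(\beta/\kappa)q^t$, take the one with the largest estimate of $\hat F$, and round it to a set $\mathcal A$ (Sec. 5).

**Algorithm 1**: Selection by Gaussian proxies.

Each iteration uses one sample and one round of inference. Our main result is the following.

**Theorem 6.** *With probability at least $1-\delta$, Algorithm 1 returns a set with*

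$$c(\mathcal A)<\beta L+c_{\max}\qquad\text{and}\qquad F(\mathcal A)\ge\frac\beta\kappa\,OPT(L)-\varepsilon.$$

*In particular, $\beta=\kappa$ gives $F(\mathcal A)\ge OPT(L)-\varepsilon$. The running time is polynomial in the input size, the cost of inference, $G$, $1/\varepsilon$ and $\ln(1/\delta)$.* □

By Proposition 3, if $\lambda(W_i)\le\lambda$ for all $i$, the theorem applies with $\kappa\le1+11\lambda$ and $G\le8+4\lambda$.

### 4.2 The minimum-cost and unit-cost cases

Often the required certainty is given, and the cost is to be minimized.

**Corollary 7.** *Given an attainable target $H_0$, let $L^*$ be the least cost of a set with $H(U\mid S_{\mathcal A})\le H_0$. In polynomial time and with high probability, we can find a set of cost at most $(\kappa+1)L^*$ with $H(U\mid S_{\mathcal A})\le H_0+\varepsilon$.* □

If the budget cannot be exceeded, we take $\beta=1$ in Theorem 6.

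**Corollary 8.** *For unit costs, Algorithm 1 with $\beta=1$ selects at most $L$ sensors, and their gain is at least $OPT(L)/\kappa-\varepsilon$ with probability at least $1-\delta$.* □

This ratio tends to 1 as the sensors get weaker. It is above $0.9$ for an error rate of 30%, and above $0.78$ for 20%. For accurate sensors and a strict budget, the greedy guarantee is the better one.

### 4.3 Online guarantees

The relaxation also bounds how far any other algorithm is from the optimum.

**Remark 9.** *For unit costs, $OPT(L)\le\max_{\mathcal P}\Phi_\emptyset\le\kappa\,OPT(L)$. Hence the value of a single concave program certifies the quality of any proposed selection, up to the factor $\kappa$.* □

### 4.4 Hardness of approximation

One might expect every kind of noise to help. In fact, a single reading that excludes an input restores the full hardness of the noiseless problem, however rarely that reading occurs.

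**Theorem 10.** *Fix any finite channel $W$ with $\lambda(W)=\infty$, and any $\beta,\varepsilon>0$. Consider unit-cost naive Bayes models, with the values of $U$ listed explicitly, in which every sensor uses $W$. Given such a model, a budget $L$ and a number $\Gamma$, it is **NP**-hard to distinguish*

$$OPT(L)\ge(1-\varepsilon)\Gamma\qquad\text{from}\qquad OPT(\beta L)\le(1-e^{-\beta}+\varepsilon)\Gamma.\qquad\square$$

For the binary symmetric channel, let $\varphi_p(m)$ be the information that $m$ readings give about a uniform bit, and let $\alpha_p(\beta)=\mathbb E\varphi_p(\operatorname{Poi}(\beta))/C$.

**Theorem 11.** *Fix $p\in(0,\frac12)$ and $\beta,\varepsilon>0$. For unit-cost models of treewidth two with binary symmetric sensors of error rate $p$, it is **NP**-hard to distinguish $OPT(L)\ge\Gamma$ from $OPT(\beta L)\le(\alpha_p(\beta)+\varepsilon)\Gamma$. Moreover, $\alpha_p(\beta)<1$ for $\beta<\beta_p$, and $\alpha_p(\beta)\le\beta-\beta^2C+O(C^2)$ uniformly for $\beta\le2$.* □

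To summarize, consider all unit-cost models with efficient inference whose sensors use $W$. Let $\kappa^*(W)$ be the infimum of the $\beta\ge1$ for which a randomized polynomial time algorithm finds at most $\lceil\beta L\rceil$ sensors of gain at least $OPT(L)-\varepsilon$, with $\varepsilon$ given as input and time polynomial in $1/\varepsilon$.

**Corollary 12.** *Unless $\mathbf{NP}\subseteq\mathbf{BPP}$:*

1. *$\kappa^*(W)$ is finite if and only if $\lambda(W)$ is finite.*
2. *For the binary symmetric channel, $\beta_p\le\kappa^*\le\beta_p/C$. As $p\to0$, we have $\beta_p\sim\lambda$ and $C\to\ln2$.*
3. *As $p\to\frac12$, we have $\kappa^*=1+C+O(C^2)$, and the best approximation ratio without extra budget is $1-C+O(C^2)$.* □

## 5 Estimating and rounding fractional selections

The last step of Algorithm 1 combines the sampling of conditional entropies from [14] with pipage rounding [1, 3].

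**Lemma 13.** *Let $q\in[0,1]^n$. With probability at least $1-\delta$, we can estimate $\hat F(q)$ within $\varepsilon$, and find a set with $c(\mathcal A)<\sum_ic_iq_i+c_{\max}$ and $F(\mathcal A)\ge\hat F(q)-\varepsilon$. The time is polynomial in the input size, the cost of inference, $1/\varepsilon$ and $\ln(1/\delta)$.* □

## 6 Conclusions

We showed that the cost of matching the most informative selection is governed by the noise of a single sensor. If no reading can exclude an input, a constant factor suffices for every prior with efficient inference. Otherwise, the guarantees that follow from submodularity are the best possible.

Two quantitative gaps remain. For accurate binary sensors, our bounds differ by a factor $1/\ln2$. For weak sensors with asymmetric noise, the worst case of $\kappa^*-1$ lies between the orders $\lambda^2$ and $\lambda$. We have not evaluated the algorithm experimentally.

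## Appendix

We use four published results.

**(F1)** [9, 16] Let $V_1,\dots,V_n$ be random vectors with finite support, and let $Z_i=\sqrt{x_i}V_i+\xi_i$ with independent noise. Then $\Psi(x)=I(V;Z)$ is concave on $[0,\infty)^n$. With $\Sigma_i=\operatorname{Cov}(V_i\mid Z)$, we have $\partial_i\Psi=\frac12\mathbb E\operatorname{tr}\Sigma_i$ and $\partial_i^2\Psi=-\frac12\mathbb E\operatorname{tr}\Sigma_i^2$.

Suppose $n=1$ and the support of $V$ has diameter at most $2\sqrt\gamma$. Then all eigenvalues of $\Sigma_1$ are at most $\gamma$, so $0\ge\Psi''\ge-\gamma\Psi'$. Integrating gives

$$\frac{1-e^{-\gamma}}{\gamma}\cdot\tfrac12\operatorname{Var}V\ \le\ I(V;V+\xi)\ \le\ \tfrac12\operatorname{Var}V.\tag{A.1}$$

**(F2)** [10] Let $Y$ have law $P_a$ when $X=a$, and let $X'$ be an independent copy of $X$. Then

$$-\mathbb E_X\ln\mathbb E_{X'}\!\int\!\sqrt{dP_X\,dP_{X'}}\ \le\ I(X;Y)\ \le\ -\mathbb E_X\ln\mathbb E_{X'}e^{-\mathrm{KL}(P_X\|P_{X'})}.$$

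**(F3)** [20] Write $\pi*p=\pi(1-p)+p(1-\pi)$, and let $h^{-1}$ take values in $[0,\frac12]$. Then $t\mapsto h(\pi*h^{-1}(t))$ is convex.

**(F4)** ([7]; see also [2, Proposition 3.2]) For every $\ell\ge2$ and $\eta>0$, there are finite sets of *labels* and *colors* for which the following problem is **NP**-hard. We are given a regular $\ell$-uniform hypergraph and, for each edge $e$ and vertex $u\in e$, a map $\pi_{e,u}$ from labels to colors. We must distinguish two cases:

- Some labeling of the vertices gives, in every edge, the same color to all its vertices.
- Under every labeling, at most a fraction $\eta$ of the edges have two vertices of the same color.

*Proof of Example 1.* Let $D=(1-2p)\ln\frac{1-p}p$, and select $\mu_jr/D$ sensors of type $j$. We claim that, uniformly for bounded $\mu$,

$$\frac F{re^{-r}}\ \to\ f(\mu)=\sum_{j\ge1}4^{-j}\min(1,\mu_0+\mu_j).$$

Let $P_j$ be the law of the readings given $U=j$, and let $\bar P$ be their marginal law. Then $F=\sum_j\Pr[U=j]\,\mathrm{KL}(P_j\|\bar P)$. The term $j=0$ is $O(e^{-r})$, since $\bar P\ge\Pr[U=0]P_0$. For $j\ge1$, write

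$$\bar P/P_j=\Pr[U=0]\,P_0/P_j+\sum_{l\ge1}\Pr[U=l]\,P_l/P_j.$$

Under $P_j$, the first summand is $e^{-(\mu_0+\mu_j)r+o(r)}$ in probability, by the law of large numbers. The remaining sum is at least $4^{-j}e^{-r}$ and has mean at most $e^{-r}$. Since $|\ln(\bar P/P_j)|=O(r)$ always, the claim follows.

Take $L=2\lceil r/D\rceil$. Sensors of type 0 then obtain $(1-o(1))H(U)$.

Along subsequences, the rescaled greedy counts converge uniformly to a non-decreasing Lipschitz path $\mu(t)$, with $2\mu_0+\sum_{j\ge1}\mu_j=t\le2d/3$. Call $j$ *open* if $\mu_0+\mu_j<1$. Suppose that some $j$ is open and no sum $\mu_0+\mu_j$ equals 1. Then $f$ is locally linear. As $F$ is concave in each count, the rescaled marginal gains converge locally uniformly to the slopes of $f$. The slope per unit cost of type 0 is $\frac12\sum_{j\text{ open}}4^{-j}$, which is at most $\frac23$ of that of the first open type. So $\mu_0$ is locally constant.

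The coordinate $\mu_0$ is also constant on any interval where some $\mu_0+\mu_j=1$. Hence $\mu_0=0$ as long as some $j$ is open, and this holds up to $t=2d/3$. At that time $f$ is at least $4^{-d}d/3$ below its maximum, and the maximum is less than $\frac13$. □

*Proof of Proposition 3.* Let $\sigma_y(a)=\sqrt{W(y\mid a)}$, so that $\sigma(a)$ is a unit vector, and let $V=\operatorname{Var}\sigma(X)$. Define $\psi(z)=z^2\ln z^2-z^2+1$. Then $\psi(1)=\psi'(1)=0$ and $\psi''(z)=4+4\ln z$. Also, $\psi(z)-(z-1)^2=2z(z\ln z-z+1)\ge0$. So, for $|\ln z|\le\lambda/2$,

$$\max(1,2-\lambda)(z-1)^2\le\psi(z)\le(2+\lambda)(z-1)^2.$$

The sum $\sum_y\mu_y^2\,\mathbb E\psi(\sigma_y(X)/\mu_y)$ is minimized over $\mu_y>0$ at $\mu_y^2=\mathbb E\sigma_y(X)^2$, where it equals $I(X;S)$. We use this choice for a lower bound, and $\mu_y=\mathbb E\sigma_y(X)$ for an upper bound. In both cases $|\ln(\sigma_y/\mu_y)|\le\lambda/2$, and we obtain

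$$\max(1,2-\lambda)V\le I(X;S)\le(2+\lambda)V.\tag{A.2}$$

In the same way,

$$\mathrm{KL}\big(W(\cdot\mid a)\,\|\,W(\cdot\mid b)\big)=\sum_y\sigma_y(b)^2\,\psi\Big(\frac{\sigma_y(a)}{\sigma_y(b)}\Big)\le(2+\lambda)\|\sigma(a)-\sigma(b)\|^2.\tag{A.3}$$

For general $\lambda$, take $v=\sqrt{8(2+\lambda)}\,\sigma$. For Gaussian laws centered at $v(a)$ and $v(b)$, the integral in (F2) equals $e^{-\|v(a)-v(b)\|^2/8}$. By (A.3), the lower bound in (F2) for the Gaussian sensor is therefore at least the upper bound in (F2) for $W$. This is the first inequality of Definition 2. By (A.2), $\frac12\operatorname{Var}v(X)=(8+4\lambda)V\le(8+4\lambda)I(X;S)$.

For $\lambda\le1$, take $v=\sqrt{4+4\lambda}\,\sigma$. We have $|\sigma_y(a)-\sigma_y(b)|\le\tanh(\lambda/4)(\sigma_y(a)+\sigma_y(b))$, so $\|\sigma(a)-\sigma(b)\|\le\lambda/2$. Apply (A.1) with $\gamma=(1+\lambda)\lambda^2/4$, and use $(1-e^{-\gamma})/\gamma\ge1-\gamma/2$:

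$$I(X;v(X)+\xi)\ge\Big(2+2\lambda-\tfrac14(1+\lambda)^2\lambda^2\Big)V\ge(2+\lambda)V\ge I(X;S).$$

Finally, $\frac12\operatorname{Var}v(X)\le\frac{2+2\lambda}{2-\lambda}I(X;S)\le(1+3\lambda)I(X;S)$. □

*Proof of Proposition 4.* Let the inputs be $\pm1$, and let $\theta=1-2p$. Take $v(a)=\sqrt s\,a$, with $s$ chosen so that $Z=v(X)+\xi$ gives information $C$ about a uniform bit.

The magnitude $|Z|$ is independent of $X$. Given $|Z|$, the sign of $Z$ is a binary symmetric reading with some error rate $\Delta$, and $\mathbb Eh(\Delta)=h(p)$ by the choice of $s$. If $\Pr[X=1]=\pi$, then (F3) gives

$$I(X;Z)=\mathbb Eh(\pi*\Delta)-h(p)\ge h(\pi*p)-h(p)=I(X;S).$$

This comparison is known; see [8]. Next, let $\mu=\mathbb EX$. The power series of $h$ gives

$$I(X;S)=\sum_{j\ge1}\frac{\theta^{2j}(1-\mu^{2j})}{2j(2j-1)}\ge(1-\mu^2)C.$$

As $\operatorname{Var}v(X)=s(1-\mu^2)$, the map $v$ is a proxy with $\kappa=s/(2C)$.

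It remains to bound $s$. By (A.1) with $\gamma=s$, we have $2C\ge1-e^{-s}$, which gives the second bound. For the first, use the standard inequality $h(z)\le2\ln2\sqrt{z(1-z)}$ and the identity $\mathbb E\,2\sqrt{\Delta(1-\Delta)}=e^{-s/2}$. They give $h(p)\le e^{-s/2}\ln2$, that is, $s/2\le\beta_p$. □

*Proof of Proposition 5.* We have $\Phi_{\mathcal B}(x)=F(\mathcal B)+I(U;(Z_i)_{i\notin\mathcal B}\mid S_{\mathcal B})$. Part 1 follows by applying (F1) to each posterior given $S_{\mathcal B}$.

For the other parts, let $Y$ and $Y'$ be outputs of two channels with input $X_i$, such that $I(X_i;Y)\le I(X_i;Y')$ for every input distribution. Let $R$ be any observation that is independent of them given $U$. Conditioning on $R$ changes only the input distribution, so

$$I(U;R,Y)=I(U;R)+I(X_i;Y\mid R)\le I(U;R)+I(X_i;Y'\mid R)=I(U;R,Y').$$

We may therefore replace observations one at a time.

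At $x=\mathbf 1_{\mathcal A}$, replacing $Z_i$ by $S_i$ for $i\in\mathcal A\setminus\mathcal B$ does not increase the information. Thus $\Phi_{\mathcal B}(\mathbf 1_{\mathcal A})\ge F(\mathcal A\cup\mathcal B)\ge F(\mathcal A)$, which is part 2.

For part 3, let $\tilde S_i$ equal $S_i$ with probability $q_i$ and a blank symbol otherwise, independently of everything else. For $i\notin\mathcal B$ and every input distribution, (A.1) gives

$$I(X_i;Z_i)\le\tfrac12x_i\operatorname{Var}v_i(X_i)\le q_iI(X_i;S_i)=I(X_i;\tilde S_i).$$

Replacing each $Z_i$ by $\tilde S_i$ yields $\Phi_{\mathcal B}(x)\le I(U;\tilde S_1,\dots,\tilde S_n)=\hat F(q)$. □

*Proof of Theorem 6.* Let $x^t,\mathcal B_t,g^t$ be the values used in iteration $t$. Put $y=\mathbf 1_{\mathcal A^*}\in\mathcal P$ and $\eta=1/(G\sqrt N)$. We have $g^t\in[0,G]^n$, and projection does not increase the distance to $y$. Hence

$$\|x^{t+1}-y\|^2\le\|x^t-y\|^2-2\eta\langle g^t,y-x^t\rangle+\eta^2nG^2.$$

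Summing over $t$ gives $\sum_t\langle g^t,y-x^t\rangle\le nG\sqrt N$.

By Proposition 5, the conditional mean of $g^t$ given the past is $\nabla\Phi_{\mathcal B_t}(x^t)$. So the terms $\langle\nabla\Phi_{\mathcal B_t}(x^t)-g^t,y-x^t\rangle$ are martingale differences bounded by $nG$. By Azuma's inequality, their sum is at most $nG\sqrt{2N\ln(2/\delta)}$ with probability at least $1-\delta/2$. In that event, (4.1) gives

$$\frac1N\sum_t\big(OPT(L)-\hat F(q^t)\big)\le\frac{nG\big(1+\sqrt{2\ln(2/\delta)}\big)}{\sqrt N}\le\frac\varepsilon2.$$

Thus $\hat F(q^t)\ge OPT(L)-\varepsilon/2$ for some $t$.

Concavity along rays gives $\hat F(\frac\beta\kappa q^t)\ge\frac\beta\kappa\hat F(q^t)$. Every vector $\frac\beta\kappa q^t$ has cost at most $\beta L$, because $q^t\le\kappa x^t$. By Lemma 13, we can estimate all $N$ values within $\varepsilon/8$ and round the best vector with loss $\varepsilon/4$, with total failure probability $\delta/2$. The losses add up to at most $\varepsilon$. □

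*Proof of Corollary 7.* The entropy $H(U)$ is a constant offset, so we take the target in the equivalent form $F(\mathcal A)\ge F_0$, with $F_0=H(U)-H_0$. (A junction tree yields $H(U)$ directly. In other models, we assume that the target is supplied as $F_0$.)

For an integer $L$, run Algorithm 1 with $\beta=\kappa$ and accuracy $\varepsilon/3$, and estimate the gain of its output within $\varepsilon/3$. Accept $L$ if the estimate is at least $F_0-2\varepsilon/3$. With high probability, every tested $L\ge L^*$ is accepted, and every accepted set has gain at least $F_0-\varepsilon$. Binary search therefore finds an accepted $L\le L^*$. Its set costs at most $\kappa L+c_{\max}\le(\kappa+1)L^*$. □

*Proof of Remark 9.* The first inequality is part 2 of Proposition 5. For $x\in\mathcal P$, concavity and part 3 give $\Phi_\emptyset(x)\le\kappa\Phi_\emptyset(x/\kappa)\le\kappa\hat F(x)$. For unit costs, Lemma 13 implies $\hat F(x)\le OPT(L)$. □

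Both hardness proofs use the following version, for all budgets at once, of the reductions in [2, 7].

**Lemma 14.** *For every $\zeta\in(0,1)$ there is a constant $f$ for which the following problem is **NP**-hard. We are given an integer $k$ and subsets $T_i$ of a finite set $\Omega$, with each point in at most $f$ of them. Let $J$ be uniform on $\Omega$, and let $m_{\mathcal I}(J)=|\{i\in\mathcal I:J\in T_i\}|$. We must distinguish:*

- *YES: some $k$ of the sets partition $\Omega$.*
- *NO: for every index set $\mathcal I$ and every non-decreasing concave $\varphi:\mathbb N\to[0,1]$, with $\beta=|\mathcal I|/k$,*

$$\mathbb E\varphi(m_{\mathcal I}(J))\le\mathbb E\varphi(\operatorname{Poi}(\beta))+\zeta(1+\beta).$$

*The right-hand side is concave and non-decreasing in $\beta$.*

*Proof.* The last statement holds because the first two derivatives of $\mathbb E\varphi(\operatorname{Poi}(\beta))$ are the expected first and second differences of $\varphi$.

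Apply (F4) with $\ell\ge2/\zeta^2$ and $\eta=\zeta^3/(2\ell^2)$, and let $k$ be the number of vertices. The points of $\Omega$ are pairs $(e,\omega)$, where $e$ is an edge and $\omega$ maps the colors to the vertices of $e$. For each vertex $u$ and label $a$, let

$$T_{u,a}=\{(e,\omega):u\in e,\ \omega(\pi_{e,u}(a))=u\}.$$

Each point lies in boundedly many sets. A labeling that makes every edge monochromatic gives a partition of $\Omega$.

In the other case, let $n_e$ count the pairs $(u,a)\in\mathcal I$ with $u\in e$. By regularity, its average is $\beta\ell$. Discard the edges with $n_e>\ell/\zeta$, which form a fraction at most $\zeta\beta$.

Of the rest, discard the edges in which two selected pairs at different vertices have the same color. If each vertex draws a uniformly random label from its selected ones, such an edge gets two vertices of the same color with probability at least $(\zeta/\ell)^2$. So these edges form a fraction at most $\eta\ell^2/\zeta^2=\zeta/2$.

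On a remaining edge, $m_{\mathcal I}$ is a sum of independent Bernoulli$(1/\ell)$ variables, one per color, with nonnegative integer weights that total $n_e$. By Jensen's inequality, replacing a variable of weight $j$ by the sum of $j$ independent copies does not decrease $\mathbb E\varphi$. The resulting binomial law is within total variation distance $n_e/\ell^2\le\zeta/2$ of $\operatorname{Poi}(n_e/\ell)$. Averaging over the edges and using concavity proves the bound. □

*Proof of Theorem 10.* There are inputs $a,b$ such that the set $\mathcal Y=\{y:W(y\mid b)=0\}$ has probability $w>0$ under $a$. Take an instance of Lemma 14 with small $\zeta$. Let $m\ge2$ be a large constant, let $D=\lceil m/w\rceil$, and let $Q\ge\max(|\Omega|,D)$ be a large prime of polynomial size. Choose Vandermonde vectors $u_1,\dots,u_D\in\mathbb F_Q^m$, any $m$ of which are linearly independent.

**The model.** Let $U=(J,\Theta)$, where $J$ is uniform on $\Omega$ and $\Theta$ is an independent uniform linear functional on $(\mathbb F_Q^m)^{\otimes f}$. For each point of $\Omega$, assign distinct tensor factors to the sets that contain it.

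If $J\in T_i$, the *slice* $(i,d)$ is the restriction of $\Theta$ to the tensors that have $u_d$ in the factor of $i$. It is uniform on a set of $M=Q^{m^{f-1}}$ values. Two slices with the same $i$ are independent, since their subspaces intersect trivially.

There is one sensor for each triple $(i,d,z)$, where $z$ is a possible value of a slice. Its input is $a$ if $J\in T_i$ and slice $(i,d)$ equals $z$, and is $b$ otherwise. The model has polynomial size. Set $L=kDM$ and $\Gamma=H(\Theta)=m^f\ln Q$.

Fix a selection $\mathcal A$. Call a slice *revealed* if one of its selected sensors has a reading in $\mathcal Y$. That reading determines the value of the slice. Let $n_i$ count the revealed slices of $i$. The quotient by the sum of the revealed subspaces is the tensor product of the quotients in each factor. So this sum has dimension $\rho m^f$, where

$$\rho=1-\prod_{i:\,J\in T_i}\big(1-\min(1,n_i/m)\big).$$

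Suppose that $\mathcal A$ contains $A_i$ sensors with first index $i$. Given any $J\in T_i$, the count $n_i$ is a sum of pairwise independent indicators, with mean $\mu_i=wA_i/M\le wD\le m+1$. Hence

$$\mathbb E\big[\,|n_i-\mu_i|\ \big|\ J\,\big]\le\sqrt{m+1}.\tag{A.4}$$

**YES case.** Select all $L$ sensors of the $k$ sets in the partition. The selected set that contains $J$ has $\mu_i\ge m$. Given $J$, the readings confine $\Theta$ to $Q^{(1-\rho)m^f}$ values. By (A.4),

$$F(\mathcal A)\ge I(\Theta;S_{\mathcal A}\mid J)\ge\Gamma\,\mathbb E\rho\ge\Gamma\big(1-\sqrt{m+1}/m\big).$$

**NO case.** Let $|\mathcal A|\le\beta L$, and let $R$ list the revealed slices and their values. As $R$ is a function of the readings,

$$F(\mathcal A)\le\ln|\Omega|+H(R\mid J)+I(\Theta;S_{\mathcal A}\mid R,J).$$

The first term is at most $\Gamma/m$. Given $J$, there are at most $2^{fD}$ possible sets of revealed slices, and each allows at most $Q^{\rho m^f}$ lists of values. So $H(R\mid J)\le fD\ln2+\Gamma\,\mathbb E\rho$.

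For the third term, note that the readings are independent given $J$, $\Theta$ and $R$. Compare their law with the following product law, which depends only on $R$: the revealing sensors follow $W(\cdot\mid a)$ conditioned on $\mathcal Y$, and all others follow $W(\cdot\mid b)$. The two laws differ only at non-revealing sensors with input $a$. There are at most $fD$ of these. Each follows $W(\cdot\mid a)$ conditioned on the complement of $\mathcal Y$, which has finite divergence from $W(\cdot\mid b)$. Mutual information is at most the expected divergence from any such reference law. So the third term is bounded by a constant that does not depend on $Q$.

It remains to bound $\mathbb E\rho$. Let $\mathcal I$ contain each $i$ independently with probability $\min(1,\mu_i/m)$. Then $\mathbb E|\mathcal I|\le\beta'k$, where $\beta'=\beta(1+1/m)$. The function $\rho$ is $(1/m)$-Lipschitz in each $n_i$. By (A.4), Lemma 14 with $\varphi(j)=\min(1,j)$, and Jensen's inequality,

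$$\mathbb E\rho\le\Pr[m_{\mathcal I}(J)\ge1]+\frac{f\sqrt{m+1}}m\le1-e^{-\beta'}+\zeta(1+\beta')+\frac{f\sqrt{m+1}}m.$$

Choosing first $\zeta$, then $m$, and then $Q$ makes the total error at most $\varepsilon\Gamma$ in both cases. □

*Proof of Theorem 11.* Take an instance of Lemma 14 and an integer $r\ge\ln|\Omega|/\zeta$. Let $U=(J,B_1,\dots,B_r)$, where the $B_l$ are independent uniform signs. Sensor $(i,l)$ has input $B_l$ if $J\in T_i$, and $+1$ otherwise. This model has treewidth two. With $\mathcal I_l=\{i:(i,l)\in\mathcal A\}$,

$$F(\mathcal A)=I(J;S_{\mathcal A})+\sum_l\mathbb E\varphi_p(m_{\mathcal I_l}(J)).$$

Set $L=rk$ and $\Gamma=rC$. In the YES case, using the partition for every $l$ gives $F\ge\Gamma$.

The function $\varphi_p$ is non-decreasing, concave and at most $\ln2$. In the NO case, Lemma 14 and Jensen's inequality therefore give $OPT(\beta L)\le\alpha_p(\beta)\Gamma+r\zeta(2+\beta)$. Taking $\zeta$ small proves the hardness claim.

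Next, $\alpha_p(\beta)\le(1-e^{-\beta})\ln2/C$, and $C=(1-e^{-\beta_p})\ln2$. So $\alpha_p(\beta)<1$ for $\beta<\beta_p$.

For the last claim, let $Y_1,Y_2,\ldots\in\{\pm1\}$ be readings of one uniform sign, and let $\theta=1-2p$. For $j\ge1$, put $\nu_j=\mathbb E[Y_{j+1}\mid Y_1,\dots,Y_j]$. Then

$$\varphi_p(j+1)-\varphi_p(j)=C-I(Y_{j+1};Y_1,\dots,Y_j)\le C-\tfrac12\mathbb E\nu_j^2.$$

The Cauchy–Schwarz inequality for $\nu_j$ and $Y_1+\dots+Y_j$ gives

$$\mathbb E\nu_j^2\ge\frac{j\theta^4}{1+(j-1)\theta^2}\ge j\theta^4-j^2\theta^6.$$

Hence $\varphi_p(m)\le mC-m(m-1)\theta^4/4+m^3\theta^6/6$. Take the Poisson expectation and use $C=\theta^2/2+O(\theta^4)$. □

*Proof of Corollary 12.* The positive statements follow from Theorem 6, Corollary 8, and Propositions 3 and 4. In both reductions, $L$ and $\Gamma$ can be made larger than any constant, so the additive error and the rounding of $\beta L$ do not matter. An algorithm that beats a stated bound, followed by the estimate of Lemma 13, would distinguish the two cases of Theorem 10 or Theorem 11. □

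*Proof of Lemma 13.* Draw a set $\mathcal A$ according to $q$, then draw $U$ and the readings of $\mathcal A$. Enter the readings one at a time. For each $i\in\mathcal A$, record the decrease in the posterior entropy of $X_i$ caused by $S_i$. By the chain rule, the sum of these decreases has mean $\hat F(q)$. Its absolute value is at most $n\ln K$, where $K$ is the largest number of inputs of a channel. By Hoeffding's inequality, $O((n\ln K/\varepsilon)^2\ln(2/\delta))$ samples suffice for the estimate.

To round, take two fractional coordinates $i,j$, and consider the line through $q$ in direction $e_i/c_i-e_j/c_j$. On this line the cost is constant and $\hat F$ is convex. So one of its two endpoints in $[0,1]^n$ is at least as good as $q$, and both have fewer fractional coordinates. Move to the endpoint with the better estimate, using accuracy $\varepsilon/(2n)$ and failure probability $\delta/(2n)$ for each estimate.

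After fewer than $n$ moves, at most one coordinate is fractional. Raising it to 1 does not decrease $\hat F$, and adds less than $c_{\max}$ to the cost. □
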